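# The Scenario Complexity of Estimating the Suboptimality of Linear Decision Rules in Multi-Stage Robust Optimization over an Ellipsoid

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The loss incurred by linear decision rules (LDRs) is often estimated by re-solving a robust problem on a few scenarios derived from the best LDR. Such estimates are never too small, but they can be far too large. We bound the number of scenarios needed to prevent this in linear programs with $m$ constraints, any number $T$ of adaptive stages, and right hand side uncertainty in a single ellipsoid. Our estimates are at most $\kappa$ times the loss of the LDR relative to the optimal policy for the ellipsoid shrunk by a factor $1-\delta$. For every integer $L\ge1$, at most $m^{2L}(T+1)^{L-1}$ scenarios achieve $\kappa=\delta^{-1/(L+1)}\operatorname{polylog}m$. For fixed $\varepsilon>0$, a number quasi-polynomial in $mT/\delta$ achieves $\kappa=1+\varepsilon$. Conversely, the first guarantee can require $\Omega(m^L)$ scenarios for fixed $L$ and small $\delta$, and a constant factor at $\delta=1/m$ can require $m^{\Omega(\log m/\log\log m)}$. At $\delta=0$ every constant factor is NP-hard to achieve, although $m$ scenarios decide whether the LDR is exactly optimal.**

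## I. Introduction

In a multi-stage robust optimization problem, each decision may depend on the uncertain parameters observed before it is taken. Optimizing over all such policies is intractable, and the usual remedy is to admit only linear decision rules (LDRs) [1]. One then wants to know how much has been lost.

*A priori* results answer this question for classes of problems. They include worst-case ratios for affine and piecewise affine policies under sign conditions on the data [2], [3], and a characterization of the two-stage structures for which LDRs are exact for every right hand side [4]. They do not measure the loss on a given instance.

*A posteriori* methods compare the cost of the best LDR with a lower bound. Kuhn et al. obtain such a bound from dual decision rules [5]; see also [6]. Hadjiyiannis, Goulart and Kuhn [7] instead solve a two-stage problem on the scenarios at which the best LDR is binding. They report very good detection of optimal LDRs, and they observe that the estimated gap can exceed the true one. Their bound has since been strengthened by dual scenarios [8], and related scenario trees are used in multi-stage partitioning methods [9], [10]. Convergent bounds and exactness tests can be obtained by generating extreme points [11], [12] or by sampling trees [13], at a cost that may be exponential. We know of no earlier method of subexponential size that bounds the estimated gap by a multiple of the true gap over arbitrary horizons, even if a small change of the uncertainty set is allowed.

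In this paper we provide such methods and prove limits on what is possible. We assume that only right hand sides are uncertain and that one ellipsoid constrains the whole trajectory, as with disturbances of bounded energy. Let $G$ be the true gap of the best LDR. Let $G_\delta$ be its gap relative to the optimal value for the ellipsoid shrunk by the factor $1-\delta$. We seek an estimate in the interval $[G,\kappa G_\delta]$. With $m$ constraints and $T$ adaptive stages, our bounds on the number of scenarios are as follows.

| Goal | Sufficient | Necessary in the worst case |
|---|---|---|
| Decide whether $G=0$ | $m$ | |
| $\kappa=\delta^{-1/(L+1)}\operatorname{polylog}m$ | $m^{2L}(T+1)^{L-1}$ | $\Omega(m^L)$ for fixed $L$ and small $\delta$ |
| $\kappa=1+\varepsilon$, $\varepsilon$ fixed | $\exp(\operatorname{polylog}(mT/\delta))$ | $m^{\Omega(\log m/\log\log m)}$ for $\delta=1/m$ |
| $\kappa$ constant, $\delta=0$ | | $2^{T-1}$, with $m=O(T^2)$ |

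The upper bounds need no sign conditions or complete recourse, and they do not depend on the dimension of the uncertainty. All our trees are built from the $m$ binding scenarios alone. The last row shows that the shrinkage cannot be dropped. If the problem stays feasible on a larger ellipsoid, the shrinkage costs only $G_\delta-G=O(\delta)$. We also prove computational counterparts of the last two lower bounds, which apply to any method. The first two upper bounds extend to $\ell_p$-balls for fixed $1<p<\infty$.

Section II states the problem and reduces gap estimation to tracking a trajectory inside a scenario tree. Sections III and IV construct trees of polynomial and quasi-polynomial size, respectively. Section V contains the lower bounds.

*Notation:* The optimal value of a problem $\mathscr P$ is $\mathscr P^*$, the Euclidean norm is $\|\cdot\|$, and $[m]=\{1,\dots,m\}$. A trajectory $\xi=(\xi_1,\dots,\xi_T)\in\mathbb R^k$ has blocks $\xi_t\in\mathbb R^{k_t}$ and histories $\xi^t=(\xi_1,\dots,\xi_t)$. A map is *causal* if its stage-$t$ output depends only on $\xi^t$.

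## II. Problem Statement

For a non-empty set $Z\subseteq\mathbb R^k$, consider

$$
\inf\ c^\top x\quad\text{s.t.}\quad Ax+\sum_{t=1}^T B_t\,y_t(\xi^t)\le C_0+C\xi\qquad\forall\xi\in Z. \tag{$\mathscr P(Z)$}
$$

There are $m\ge3$ constraints, and the decision rules $y_t$ are arbitrary functions. A worst-case cost of the adaptive decisions is modeled by an epigraph constraint. For finite $Z$, this is a linear program on the scenario tree formed by the common histories in $Z$.

The problem of interest is $\mathscr P=\mathscr P(\Xi)$, where $\Xi$ is the Euclidean unit ball. Any non-degenerate ellipsoid reduces to this case through a translation and a lower triangular change of variables, which preserve causality. Let $\mathscr U$ be the restriction of $\mathscr P$ to affine rules, which is a second-order cone program. We assume that $\mathscr U$ has an optimal solution $(\bar x,\bar y)$ and that $\mathscr P^*$ is finite.

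For $Z\subseteq\Xi$ and $0\le\delta<1$, define

$$
G(Z)=\mathscr U^*-\mathscr P^*(Z),\qquad G=G(\Xi),\qquad G_\delta=G((1-\delta)\Xi).
$$

These numbers are finite, since an improving ray for one scenario would also be an improving ray for $\mathscr P$. Clearly $0\le G\le G(Z)$, and $G_\delta$ is nondecreasing in $\delta$. We call a finite set $Z\subset\Xi$ a *$(\kappa,\delta)$-estimator* if

$$
G(Z)\le\kappa\,G_\delta .
$$

*Remark 1:* Suppose that $\mathscr P(\varrho\Xi)$ is feasible for some $\varrho>1$. Scaling $\Xi$ is equivalent to scaling $C$, so the optimal value is convex in the radius. Hence

$$
G_\delta\le G+\delta S,\qquad S:=\frac{\mathscr P^*(\varrho\Xi)-\mathscr P^*}{\varrho-1}. \tag{1}
$$

### Binding scenarios and causal tracking

The slack of $(\bar x,\bar y)$ in constraint $i$ is affine and nonnegative on $\Xi$. It can therefore be written as

$$
s_i(\xi)=\alpha_i+\beta_i(1-\theta_i^\top\xi),\qquad \alpha_i,\beta_i\ge0,\quad\|\theta_i\|=1 .
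$$

If $\beta_i=0$, the unit vector $\theta_i$ is arbitrary. We call $\Delta=\{\theta_1,\dots,\theta_m\}$ the set of *binding scenarios*. It contains a worst case for every constraint, whereas the critical set of [7] uses only constraints with nonzero multipliers.

*Lemma 2.1:* Let $Z\subset\Xi$ be finite, $\kappa\ge1$ and $0\le\delta<1$. Suppose that a possibly randomized causal map $\pi:\Xi\to Z$ satisfies

$$
\mathbb E\big[1-\theta_i^\top\pi(\xi)\big]\le\kappa\big(1-(1-\delta)\theta_i^\top\xi\big)\qquad\forall\xi\in\Xi,\ i\in[m]. \tag{2}
$$

Then $Z$ is a $(\kappa,\delta)$-estimator.

*Proof:* Let $(x^Z,y^Z)$ solve $\mathscr P(Z)$. For $\xi'=(1-\delta)\xi$, set

$$
x=\bar x+\tfrac1\kappa(x^Z-\bar x),\qquad y(\xi')=\bar y(\xi')+\tfrac1\kappa\,\mathbb E\big[y^Z(\pi(\xi))-\bar y(\pi(\xi))\big].
$$

This policy is causal. As $(x^Z,y^Z)$ is feasible on $Z$, the slack of $(x,y)$ in constraint $i$ is at least $s_i(\xi')-\mathbb E[s_i(\pi(\xi))]/\kappa$. This is nonnegative by (2). The policy is thus feasible on $(1-\delta)\Xi$, and its cost is $\mathscr U^*-G(Z)/\kappa$. ■

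A first consequence is that the binding scenarios never miss an optimal LDR.

*Theorem 2.2 (Optimality test):* We have $G=0$ if and only if $G(\Delta)=0$.

*Proof:* Define $\pi:\Xi\to\Delta$ stage by stage. Among the elements of $\Delta$ that extend the history output so far, output the $t$-th block nearest to $\xi_t$, breaking ties by a fixed rule.

Let $\sigma\in(0,1]$ be a lower bound on all nonzero distances $\|\theta_{i,t}-\theta_{j,t}\|$. If $\|\xi-\theta_i\|<\sigma/2$, then $\pi(\xi)=\theta_i$ by induction on $t$. Otherwise $1-\theta_i^\top\xi\ge\|\xi-\theta_i\|^2/2\ge\sigma^2/8$. Thus (2) holds with $\delta=0$ and $\kappa=16/\sigma^2$, so that $G\le G(\Delta)\le16G/\sigma^2$. ■

*Remark 2:* The difficulty in obtaining a uniform factor is due to causality. For $T=1$ we may let $\mathbb E[\pi(\xi)]$ be the projection $z$ of $2\xi$ onto $\operatorname{conv}\Delta$. Then $\theta_i^\top(2\xi-z)\le z^\top(2\xi-z)\le1$, which gives $G(\Delta)\le2G$. Section V shows that nothing similar holds over long horizons.

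## III. Scenario Trees of Polynomial Size

Define

$$
J=\lceil\log_2\log_2m\rceil,\qquad H=4(1+\log_2m)(4J+1),\qquad \Gamma=8(H+1)^2,
$$

so that $\Gamma=O((\log m\,\log\log m)^2)$.

*Theorem 3.1:* For every integer $L\ge1$ and every $\delta\in(0,1)$, one can construct from $\Delta$ a $(\kappa,\delta)$-estimator $Z$ with

$$
|Z|\le m^{2L}(T+1)^{L-1},\qquad \kappa=\Gamma\,\delta^{-1/(L+1)} .
$$

Here and in Section IV, the construction uses a number of arithmetic operations and square roots that is polynomial in $k$ and the stated bound on $|Z|$. We do not analyze bit complexity.

### Directions and remaining radii

To satisfy (2), a tracking map must follow $\xi$ and also use up almost exactly the available energy. The following coordinates serve both purposes.

Let $r_t(\xi)=(1-\|\xi^t\|^2)^{1/2}$, with $r_0=1$. A *direction* at stage $t$ is a unit vector $u_t\in\mathbb R^{k_t+1}$ with nonnegative last coordinate. Any sequence of directions causally generates a point of $\Xi$ through

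$$
(\xi_t,r_t)=r_{t-1}u_t,
$$

and every point of $\Xi$ arises in this way. Fix directions $u_{i,t}$ that generate $\theta_i$.

Let $d_t(\xi,\xi')$ be the distance between the unit vectors $(\xi^t,r_t(\xi))$ and $(\xi'^t,r_t(\xi'))$. This is a pseudometric, and $d_0=0$. Expanding inner products gives

$$
\begin{aligned}
d_t(\xi,\xi')^2-d_{t-1}(\xi,\xi')^2&=2\,r_{t-1}(\xi)\,r_{t-1}(\xi')\,(1-u_t^\top u_t'),\\
d_T(\xi,\theta_i)^2&=2(1-\theta_i^\top\xi).
\end{aligned}\tag{3}
$$

Thus $d_t$ is nondecreasing in $t$, and it stays constant while two trajectories use the same directions.

We first track trajectories at a single distance scale. The overlapping split below is that of Bartal and Mendel [14], applied here to a metric that grows over time.

*Lemma 3.2:* For every $R>0$ there is a causal map $\xi\mapsto(j_1,\dots,j_T)\in[m]^T$ with the following properties.

i) Its range is contained in an explicit list of at most $m^2$ sequences.

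ii) Each listed sequence changes its value at most $\log_2m$ times.

iii) If $\min_i d_t(\xi,\theta_i)\le R$, then $d_t(\xi,\theta_{j_t})\le(4J+1)R$.

*Proof:* Identify $i$ with $\theta_i$. We build a tree with nodes $(t,V)$, $V\subseteq[m]$, and root $(1,[m])$. A node is *settled* if $V$ has $d_t$-diameter at most $4JR$. A settled node is a leaf if $t=T$, and otherwise it has the single child $(t+1,V)$.

At an unsettled node, two elements of $V$ have disjoint balls of radius $2JR$. One of these balls, centered at $i$ say, contains at most $|V|/2$ elements of $V$. Let

$$
n_l=|\{j\in V:d_t(i,j)\le2lR\}|,\qquad l=0,\dots,J .
$$

The numbers $\log_2(|V|/n_l)$ lie in $[1,\log_2m]$, so they cannot decrease by a factor greater than two at each of the $J$ steps. Hence some $l<J$ satisfies $n_{l+1}^2\le|V|n_l$. Give the node the children $(t,V_{\rm in})$ and $(t,V_{\rm out})$, where

$$
V_{\rm in}=\{j\in V:d_t(i,j)\le(2l+2)R\},\qquad V_{\rm out}=\{j\in V:d_t(i,j)>2lR\}.
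$$

Both are non-empty proper subsets of $V$, and

$$
|V_{\rm in}|^2+|V_{\rm out}|^2\le|V|n_l+(|V|-n_l)^2\le|V|^2 .
$$

The tree therefore has at most $m^2$ leaves.

At such a node, route $\xi$ to the inner child if $d_t(\xi,\theta_i)\le(2l+1)R$, and to the outer child otherwise. The *leader* of a node is the smallest index in the leaf reached from it without taking any inner child. Let $j_t$ be the leader of the settled stage-$t$ node visited by $\xi$.

This map is causal, and the leaf reached by $\xi$ determines the sequence, which proves i). The leader changes only at inner moves, each of which at least halves $|V|$. This proves ii).

Finally, let $d_t(\xi,\theta_j)\le R$. By monotonicity and the triangle inequality, $j$ belongs to every set visited up to and including stage $t$. Both $j$ and $j_t$ thus lie in the settled stage-$t$ set, and iii) follows. ■

*Proof of Theorem 3.1:* Put $\omega=2\delta^{-1/(2L+2)}$ and $R_l=\omega^{l-L-1}$ for $l=0,\dots,L$. Note that $\omega\ge2$ and $R_0\le\sqrt\delta$.

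Run the maps of Lemma 3.2 for $R_1,\dots,R_L$ in parallel. The *level* $l(t)$ is the least $l\in[L]$ with $\min_id_t(\xi,\theta_i)\le R_l$, or $L$ if there is none. At stage $t$, use the direction $u_{j,t}$, where $j$ is the current output of the map at level $l(t)$. Let $\zeta=\pi(\xi)$ be the trajectory so generated.

The level is nondecreasing in $t$. Hence $\zeta$ is determined by $L$ listed sequences and one of at most $(T+1)^{L-1}$ level sequences. Let $Z$ consist of the trajectories generated by all such choices.

Set $D=\min_id_T(\xi,\theta_i)$. We claim that

$$
d_T(\zeta,\xi)\le H\omega\max\{D,\sqrt\delta\}. \tag{4}
$$

If $D>R_L=1/\omega$, this holds because $d_T\le2$. Otherwise, consider a maximal interval of stages $(s,t]$ on which the level $l$ and the index $j$ are constant. By (3), $d_t(\zeta,\theta_j)=d_s(\zeta,\theta_j)$. Therefore

$$
d_t(\zeta,\xi)\le d_s(\zeta,\xi)+2d_t(\xi,\theta_j)\le d_s(\zeta,\xi)+2(4J+1)R_l .
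$$

There are at most $1+\log_2m$ such intervals per level. Summing the geometric series over the levels gives $d_T(\zeta,\xi)\le HR_{l(T)}$. Since $R_{l(T)-1}\le\max\{D,\sqrt\delta\}$, we obtain (4).

By (4) and the triangle inequality, $d_T(\zeta,\theta_i)\le(H+1)\omega\max\{d_T(\xi,\theta_i),\sqrt\delta\}$ for every $i$. Squaring and using (3) yields

$$
1-\theta_i^\top\zeta\le\tfrac\kappa2\max\{1-\theta_i^\top\xi,\ \delta\}. \tag{5}
$$

As $|\theta_i^\top\xi|\le1$, the maximum is at most $2(1-(1-\delta)\theta_i^\top\xi)$. Lemma 2.1 now applies. ■

Combining the theorem with (1) removes the shrinkage from the guarantee.

*Corollary 3.3:* In the setting of Remark 1, suppose that $0<G<S$. Run the construction with $\delta=2^{-j}$ for $j=1,2,\dots$. The run with $j=\lceil\log_2(S/G)\rceil$ gives

$$
G\le G(Z)\le3\Gamma\,S^{1/(L+1)}\,G^{L/(L+1)} .
$$

Every run gives a valid bound, so one can keep the best estimate without knowing $G$ or $S$. In particular, $m^2$ scenarios certify a gap of at most $3\Gamma\sqrt{SG}$, whatever the horizon.

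*Corollary 3.4:* Let $\Xi$ be the unit $\ell_p$-ball, with $1<p<\infty$ and $1/p+1/q=1$. Then Theorem 2.2 holds with $\Delta$ consisting of a boundary minimizer of each slack, and Theorem 3.1 holds with $\kappa$ multiplied by $4\max\{p,q\}$.

*Proof:* Normalize the slacks so that $\|\theta_i\|_q=1$. Lemma 2.1 is unchanged. Define componentwise $\hat\xi=\operatorname{sgn}(\xi)|\xi|^{p/2}$ and $\hat\theta=\operatorname{sgn}(\theta)|\theta|^{q/2}$. The Mazur map $\xi\mapsto\hat\xi$ is a bijection onto the Euclidean ball, causal in both directions. It sends the minimizer of $1-\theta^\top\xi$ to $\hat\theta$. With $\lambda=1/\max\{p,q\}$, we claim that

$$
\lambda(1-\hat\theta^\top\hat\xi)\le1-\theta^\top\xi\le4(1-\hat\theta^\top\hat\xi). \tag{6}
$$

For each coordinate $j$, let $Y_j=\hat\xi_j^2/p+\hat\theta_j^2/q-\theta_j\xi_j$. Then

$$
1-\theta^\top\xi=\sum_jY_j+\frac{1-\|\hat\xi\|^2}{p},\qquad 2(1-\hat\theta^\top\hat\xi)=\|\hat\xi-\hat\theta\|^2+1-\|\hat\xi\|^2 .
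$$

It thus suffices to show $\frac\lambda2(\hat\xi_j-\hat\theta_j)^2\le Y_j\le2(\hat\xi_j-\hat\theta_j)^2$, a refinement of Young's inequality of the kind in [15].

Let $a,b$ be $|\hat\xi_j|,|\hat\theta_j|$ in a suitable order. For opposite signs, $\lambda(a^2+b^2)\le Y_j\le2(a^2+b^2)$, which suffices. For equal signs, $Y_j=(1-\lambda)a^2+\lambda b^2-a^{2-2\lambda}b^{2\lambda}$. This is at least $\lambda(a-b)^2$, because $(1-2\lambda)a^2+2\lambda ab\ge a^{2-2\lambda}b^{2\lambda}$. Adding to $Y_j$ the same nonnegative expression with $a$ and $b$ exchanged gives at most $(a-b)^2$. This proves (6).

Now apply the Euclidean tracking maps to $\hat\xi$ and the $\hat\theta_i$, and map the result back. Both assertions follow by using (6) in the proof of Theorem 2.2 and in (5). ■

## IV. Estimates of Arbitrary Relative Accuracy

*Theorem 4.1:* For all $\varepsilon,\delta\in(0,1)$, one can construct from $\Delta$ a $(1+\varepsilon,\delta)$-estimator $Z$ with

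$$
\ln|Z|=O\!\left(\varepsilon^{-6}\ln^7\frac{mT}{\varepsilon\delta}\right).
$$

In the setting of Remark 1, any $\delta$ with $\delta S\le\varepsilon G$ thus gives $G\le G(Z)\le(1+\varepsilon)^2G$. A nonzero gap can therefore be computed to any fixed relative accuracy by a linear program whose number of scenarios is quasi-polynomial in $mT(1+S/G)$. The exponents are not optimized, and the result is of theoretical rather than computational interest.

We prove the factor $1+15\varepsilon$ under the assumption $\delta\le\varepsilon\le1/10$. This suffices, since we may rescale $\varepsilon$ and decrease $\delta$. Set

$$
\tau=\frac{\delta}{6T},\qquad \Lambda=1+2\ln\frac1\tau,\qquad \gamma=\frac{\varepsilon^2}{2+4\Lambda},\qquad \nu=\gamma\tau,
$$

$$
b=\Big\lceil\frac{144}\gamma\Big\rceil,\qquad \eta=\frac1{24b},\qquad g=\Big\lceil8\ln\frac1\nu\Big\rceil,\qquad M=\Big\lceil\frac{128\ln(m+1)}{\eta^2}\ln\frac6{\nu^2}\Big\rceil .
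$$

A *schedule* assigns to each stage a $g\times b$ table of indices from $[m]$ and a number $\psi_t\in\{0,6\eta,12\eta,\dots,1\}$. The table and the number must each be piecewise constant in $t$, with at most $M$ pieces. A schedule determines a direction $u_t$ at each stage as follows.

1) In each row of the table, average the directions $u_{j,t}$ of its $b$ entries $j$.

2) For each row average, find the smallest ball centered there that contains more than $g/2$ of the averages. Let $\tilde u_t$ be the first average for which this radius is least.

3) Multiply the last coordinate of $\tilde u_t$ by $\psi_t$ and normalize. If the product is zero, use $e=(0,\dots,0,1)$.

Let $Z$ be the set of trajectories generated by all schedules. Then $|Z|\le(T^2m^{gb}(4b+1))^M$, which gives the stated size.

Step 1 is the sampling approximation of a centroid [16], and Step 2 is the median-of-means device [17], [18]. Keeping a random choice until its distribution has changed is familiar from online learning [19]. The factor $\psi_t$ controls how quickly the remaining energy is spent.

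*Proposition 4.2:* For every finitely supported random pair $(\xi,I)$ in $\Xi\times[m]$, there is a randomized causal map $\pi$ from the support of $\xi$ to $Z$ with

$$
(1-5\varepsilon)\,\mathbb E[1-\theta_I^\top\pi(\xi)]\le\mathbb E[1-\theta_I^\top\xi]+5T\tau .
$$

*Proof:* See Appendix. ■

*Proof of Theorem 4.1:* Round every coordinate towards zero to a multiple of $\tau/\sqrt k$. This maps $\Xi$ causally onto a finite set $\Xi'\subset\Xi$ and moves each point by at most $\tau$.

Consider the finite zero-sum game in which the minimizer picks a causal map $\pi:\Xi'\to Z$, the maximizer picks $(\xi,i)\in\Xi'\times[m]$, and the payoff is

$$
(1-5\varepsilon)(1-\theta_i^\top\pi(\xi))-(1-\theta_i^\top\xi).
$$

By Proposition 4.2, the minimizer can achieve at most $5T\tau$ against every mixed strategy of full support, and by continuity against every mixed strategy. The minimax theorem provides one randomized map that achieves this for all $(\xi,i)$. Composing it with the rounding gives, for all $\xi\in\Xi$ and $i\in[m]$,

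$$
(1-5\varepsilon)\,\mathbb E[1-\theta_i^\top\pi(\xi)]\le1-\theta_i^\top\xi+\delta\le\frac{1-(1-\delta)\theta_i^\top\xi}{1-\delta}.
$$

Thus (2) holds with $\kappa=1/(1-6\varepsilon)\le1+15\varepsilon$. ■

The game is used only in the proof. The estimate itself is obtained by solving $\mathscr P(Z)$.

## V. Lower Bounds

### A. A Family of Instances

Our instances hide one discrete choice at each of $L$ distance scales. Fix integers $L,n\ge1$ and a number $K\ge2$, and put

$$
T=L+1,\qquad\delta=K^{-2L},\qquad a_t=K^{t-L}/3 .
$$

The blocks $\xi_1,\dots,\xi_L$ lie in $\mathbb R^n$, and $\xi_T$ is scalar. We minimize $-x$, for a scalar here-and-now decision $x$, subject to

$$
a_t^2\,z_{t,j}(\xi^t)\le1+a_t^2-2a_t\xi_{t,j}-(1-a_t^2)\xi_T,\qquad t\in[L],\ j\in[n], \tag{7}
$$

$$
y'(\xi)\ge\pm\xi_{1,1},\qquad y''(\xi)\ge\pm\xi_T,\qquad x+y'(\xi)+y''(\xi)\le2 . \tag{8}
$$

We will add further constraints that have zero right hand sides and do not involve $y'$ or $y''$.

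Setting $y'=y''=1$ and all other decisions to zero is feasible. Every feasible affine rule has $y'(0)\ge1$ and $y''(0)\ge1$, as one sees by averaging over antipodal scenarios, and hence $x\le0$. Thus $\mathscr U^*=0$, and $G(Z)$ is the supremum of $x$ in $\mathscr P(Z)$. Nonlinear rules can satisfy (8) with $x=1/2$, since $|\xi_{1,1}|+|\xi_T|\le\sqrt2$.

*Lemma 5.1:*

i) Some causal $\bar z\ge0$ satisfies (7) on $\Xi$ and has, for all $t$ and $\xi$, at most one index $j$ with $\bar z_{t,j}(\xi^t)<1/2$.

ii) Let $z$ satisfy (7) on $(1-\delta)\Xi$, and put $h_t=2a_t/(1+a_t^2)$. For any $j_1,\dots,j_L\in[n]$, the trajectory with $\xi_t=(1-\delta)h_te_{j_t}$ for $t\le L$ and $\xi_T=0$ lies in $(1-\delta)\Xi$. Along it, $z_{t,j_t}\le16/K^2$ for all $t\le L$.

*Proof:* i) Define $\bar z_{t,j}$ by equality in (7), with $\xi_T$ replaced by its upper bound $r_t(\xi)$. The Cauchy–Schwarz inequality gives $\bar z\ge0$ and, for $j\ne j'$,

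$$
a_t^2(\bar z_{t,j}+\bar z_{t,j'})\ge2(1+a_t^2)-2\sqrt{1+a_t^4}\ge a_t^2 .
$$

ii) We have $\sum_th_t^2\le16/27$, so the trajectory is admissible. Fix $t$ and let $Q=\sum_{s<t}h_s^2$. Continue the history $\xi^t$ by zeros and by $\xi_T=(1-\delta)(1-h_t^2-Q)^{1/2}$. This scenario also lies in $(1-\delta)\Xi$. Since $(1-a_t^2)/(1+a_t^2)=(1-h_t^2)^{1/2}$, constraint (7) gives

$$
a_t^2z_{t,j_t}\le(1+a_t^2)\big[1-(1-\delta)(1-Q)\big]\le\tfrac{10}9(\delta+Q).
$$

The claim follows from $\delta\le9a_t^2/K^2$ and $Q\le16a_t^2/(3K^2)$. ■

We call the first index $j$ that minimizes $\bar z_{t,j}(\xi^t)$ the *label* of $\xi$ at stage $t$.

### B. Number of Scenarios

*Theorem 5.2:* For all integers $L,q\ge1$ and $0<\delta\le4^{-L}$, there is an instance with $T=L+1$ and $m\le13L^2q$ such that $G_\delta\le32L\delta^{1/L}$, while $G(Z)\ge1/2$ for every $Z\subset\Xi$ with $|Z|<(q+1)^L$.

*Proof:* Take $K=\delta^{-1/(2L)}$ and $n=2Lq$. Add decisions $f_t(\xi^{t-1})\in\mathbb R^n$ and $w_t(\xi)\in\mathbb R$ for $t\in[L]$, where $f_1$ is here-and-now, subject to

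$$
f_t\ge0,\qquad\sum_jf_{t,j}\le qx,\qquad w_t\le z_{t,j}+f_{t,j}\ \ \forall j,\qquad x\le\sum_tw_t .
$$

There are $6L^2q+L+6$ constraints in total.

Given a policy feasible on $(1-\delta)\Xi$, build the trajectory of Lemma 5.1 ii) by choosing each $j_t$ in turn with $f_{t,j_t}\le x/(2L)$. Then $x\le16L/K^2+x/2$, which proves the bound on $G_\delta$.

Now let $|Z|<(q+1)^L$, and set $x=1/2$ and $z=\bar z$. At each history $\xi^{t-1}$ of $Z$, find the $q$ most frequent stage-$t$ labels among the scenarios with that history. Put $f_{t,j}=1/2$ for these labels and $f_{t,j}=0$ for the others. Let $w_t=\min_j(\bar z_{t,j}+f_{t,j})\ge0$.

If the label of a scenario is among those chosen, then $w_t\ge1/2$. If it is not, the number of scenarios sharing its history drops by a factor of at least $q+1$ at stage $t$. The latter cannot occur at all $L$ stages. Hence $x=1/2$ is feasible on $Z$. ■

On this instance, every $(\kappa,\delta)$-estimator with $\kappa<\delta^{-1/L}/(64L)$ has at least $(q+1)^L$ elements, however it is chosen. Taking $q=\lfloor m/(13L^2)\rfloor$ and padding with trivial constraints, we obtain the lower bounds announced in Section I.

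- For fixed $L$, the factor of Theorem 3.1 requires $\Omega(m^L)$ scenarios once $\delta<(64L\Gamma)^{-L(L+1)}$. The exponent of $m$ in that theorem is thus optimal within a factor of two.
- For constant $\kappa$ and $\delta=1/m$, the choice $L=\lfloor\ln m/(2\ln\ln m)\rfloor$ shows that $m^{\Omega(\log m/\log\log m)}$ scenarios are required. The size in Theorem 4.1 therefore cannot be polynomial in $mT/\delta$.
- Since $G\le G_\delta$, the choice $q=1$ with small $\delta$ shows that, for any given $\kappa$, a $(\kappa,0)$-estimator can require $2^{T-1}$ scenarios with $m=O(T^2)$.

### C. Running Time

The last two obstructions persist for methods that do not use scenarios. We use the exponential time hypothesis (ETH). By [20], it implies that satisfiability of 3-CNF formulas with $v$ clauses cannot be decided in time $2^{o(v)}$.

*Theorem 5.3:* Fix $\kappa\ge1$. Consider rational instances of encoding length $N$, with the horizon part of the input and an optimal LDR supplied.

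i) Computing a number in $[G,\kappa G]$ is NP-hard.

ii) Under ETH, no algorithm computes a number in $[G,\kappa G_{1/m}]$ in time $N^{o(\log N/\log\log N)}$.

*Proof:* Divide the $v$ clauses of a formula into $L\ge2$ groups of $\lceil v/L\rceil$ clauses, repeating clauses if necessary. Let $n=3^{\lceil v/L\rceil}$. The pair $(t,j)$ encodes a choice of one literal from each clause of group $t$. A *conflict* is a set $F=\{(t,j),(t',j')\}$ with $t\ne t'$ whose literals include some variable and its negation. The formula is satisfiable exactly if some sequence $j_1,\dots,j_L$ contains no conflict.

Let $K$ be the least integer with $K^2>32\kappa L$. Add to (7) and (8) last-stage decisions $w_t$ and $\lambda_F\ge0$, subject to

$$
w_t\le z_{t,j}+\sum_{F\ni(t,j)}\lambda_F\quad\forall t,j,\qquad x\le\sum_tw_t-\sum_F\lambda_F .
$$

If the formula is satisfiable, apply Lemma 5.1 ii) to a conflict-free sequence. Each $F$ contains at most one of its pairs, so $x\le\sum_tz_{t,j_t}\le16L/K^2$. Hence $\kappa G\le\kappa G_\delta<1/2$.

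If the formula is unsatisfiable, take $z=\bar z$. The labels of every $\xi\in\Xi$ contain a conflict $F$, between stages $t$ and $t'$ say. Set $\lambda_F=w_t=w_{t'}=1/2$, and set the other new decisions to zero. Then $x=1/2$ is feasible, so $G\ge1/2$.

For i), take $L=v$, which gives a polynomial reduction. For ii), take $L=\lceil\sqrt{v/\ln v}\rceil$, and add trivial constraints until $m\ge1/\delta$. Then $G_{1/m}\le G_\delta$ and $\ln N=\Theta(\sqrt{v\ln v})$. The stated running time would therefore decide satisfiability in time $2^{o(v)}$. ■

## Appendix

We first show that a nonnegative supermartingale rarely changes often by a fixed relative amount. The parameters are those of Section IV.

*Lemma A.1:* Let $X_1,\dots,X_T$ be a componentwise supermartingale in $\mathbb R^n_+$ on a finite probability space, with $n\le m$ and $\|X_t\|_1\le2$. Define *update times* by $\sigma_1=1$ and

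$$
\sigma_{j+1}=\min\{t>\sigma_j:\|X_t-X_{\sigma_j}\|_1>\eta(\|X_{\sigma_j}\|_1+\nu)\},
$$

where $\min\emptyset=\infty$. With probability at least $1-\nu$, there are at most $M$ finite update times. Moreover, if $s$ is the last update time not exceeding $t$ and $\|X_t\|_1\ge\nu$, then

$$
\|X_t-X_s\|_1\le3\eta\|X_t\|_1 . \tag{9}
$$

*Proof:* Inequality (9) follows from $\|X_t-X_s\|_1\le\eta(2\|X_t\|_1+\|X_t-X_s\|_1)$.

For the first claim, append a constant coordinate $\nu$ to $X_t$. Let $p=1-1/(2\ln(m+1))\ge1/2$ and $\Phi(x)=\sum_ix_i^p$, so that $\|x\|_1^p\le\Phi(x)\le2\|x\|_1^p$.

Let $x,y\ge0$, with the support of $y$ contained in that of $x$. Take gradients on the support of $x$, and put $V=\sum_i\max\{x_i,y_i\}$. Taylor's theorem and the Cauchy–Schwarz inequality give

$$
\begin{aligned}
\Phi(x)+\nabla\Phi(x)^\top(y-x)-\Phi(y)&\ge\frac{p(1-p)}2V^{p-1}\sum_{i:\,x_i>0}\frac{(y_i-x_i)^2}{\max\{x_i,y_i\}}\\
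&\ge\frac{p(1-p)}2V^{p-2}\|y-x\|_1^2 .
\end{aligned}
$$

If $\|y-x\|_1>\eta\|x\|_1$, then $\|y-x\|_1\ge\eta V/2$. The right hand side is then at least $\chi\Phi(y)$, where $\chi=\eta^2/(64\ln(m+1))$.

Let $Y_j=\Phi(X_{\sigma_j})$ if $\sigma_j\le T$, and $Y_j=0$ otherwise. On the event $\sigma_j\le T$, apply the above with $x=X_{\sigma_j}$ and $y=X_{\min\{\sigma_{j+1},T\}}$. The support condition holds because a nonnegative supermartingale remains zero once it vanishes. As $\nabla\Phi\ge0$, optional sampling yields $(1+\chi)\mathbb E Y_{j+1}\le\mathbb EY_j$.

Finally, $Y_1\le6$, and $Y_j\ge\nu$ whenever $\sigma_j\le T$. Hence $\mathbb P(\sigma_{M+1}\le T)\le6(1+\chi)^{-M}/\nu\le\nu$. ■

*Proof of Proposition 4.2.* Let $\mathbb E_t$ and $\mathbb P_t$ denote conditioning on $\xi^t$ and on all auxiliary randomness, which is independent of $(\xi,I)$. Define

$$
w_t(i)=\mathbb P_t(I=i)\,r_{t-1}(\theta_i),\qquad W_t=\sum_iw_t(i),\qquad \bar u_t=\frac1{W_t}\sum_iw_t(i)\,u_{i,t},
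$$

with $\bar u_t=0$ if $W_t=0$. Then $W_t\bar u_t=(z_t,\rho_t)$, where $z_t=\mathbb E_t\theta_{I,t}$ and $\rho_t=\mathbb E_tr_t(\theta_I)$. Define by backward recursion

$$
n_T=0,\qquad v_t=(z_t,n_t),\qquad N_t=\|v_t\|,\qquad n_{t-1}=\mathbb E_{t-1}N_t .
$$

By induction, $0\le n_t\le\rho_t$ and $N_t\le W_t\le1$. Both $w_t$ and $(n_t,\rho_t)$ are supermartingales.

*a) Regret decomposition:* Let $\zeta$ be any adapted trajectory in $\Xi$, with adapted directions $u_t$ and radii $a_t=r_t(\zeta)$. Define its loss and its stage regrets by

$$
\ell=1-\theta_I^\top\zeta\ge0,\qquad \mathcal R_t=a_{t-1}(N_t-v_t^\top u_t)\in[0,\,2a_{t-1}N_t].
$$

Since $\mathcal R_t=a_{t-1}N_t-\mathbb E_t[\theta_{I,t}^\top\zeta_t]-a_tn_t$, telescoping gives

$$
\mathbb E_t\sum_{s\ge t}\mathcal R_s=a_{t-1}N_t-\mathbb E_t\sum_{s\ge t}\theta_{I,s}^\top\zeta_s . \tag{10}
$$

Applying (10) to $\pm\zeta$ shows that the last expectation has modulus at most $a_{t-1}N_t$. Applying it to $\xi$ itself shows that $\mathbb E[\theta_I^\top\xi]\le\mathbb EN_1$. Consequently,

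$$
\mathbb E\ell\le\mathbb E[1-\theta_I^\top\xi]+\mathbb E\sum_t\mathcal R_t,\qquad \mathbb E_t\sum_{s\ge t}\mathcal R_s\le2a_{t-1}N_t . \tag{11}
$$

We will charge the regrets to $\ell$ through two inequalities:

$$
\mathbb E\ell\ge\mathbb E\sum_ta_{t-1}W_t(1-\|\bar u_t\|),\qquad \mathbb E_t\ell\ge a_{t-1}(W_t-N_t). \tag{12}
$$

The first holds because (3) gives $\ell=\sum_ta_{t-1}r_{t-1}(\theta_I)(1-u_{I,t}^\top u_t)$. The second holds because

$$
\ell=\tfrac12d_{t-1}(\zeta,\theta_I)^2+a_{t-1}r_{t-1}(\theta_I)-\sum_{s\ge t}\theta_{I,s}^\top\zeta_s .
$$

*b) Choice of the schedule:* At each of the first $M$ update times $s$ of $w$, fill the table with independent draws from $w_s/W_s$. At each of the first $M$ update times $s$ of $(n,\rho)$, round $n_s/\rho_s+6\eta$ up to a multiple of $6\eta$, and let $\psi$ be the minimum of this number and $1$. If a denominator vanishes, make any fixed choice. This defines a schedule causally. Let $\zeta=\pi(\xi)\in Z$ be its trajectory.

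Put $\phi_t=\psi_t\rho_t-n_t$. We claim that for each $t$, outside an event of probability at most $3\nu\le\tau$, the condition $W_t\ge\tau$ implies

$$
\|\tilde u_t-\bar u_t\|^2\le\gamma(1-\|\bar u_t\|),\qquad|\phi_t|\le\gamma W_t,\qquad\phi_t^2\le\gamma W_t\big(2(W_t-N_t)+\tau\big). \tag{13}
$$

By Lemma A.1, outside an event of probability at most $2\nu$, neither process has more than $M$ updates. Condition on such a path $\xi$ with $W_t\ge\tau$.

An average of $b$ directions drawn from $w_t/W_t$ has mean $\bar u_t$ and mean squared error $(1-\|\bar u_t\|^2)/b$. By Markov's inequality, it lies within $R:=4\sqrt{(1-\|\bar u_t\|)/b}$ of $\bar u_t$ with probability at least $7/8$.

By (9), the distribution actually used has total variation distance at most $3\eta$ from $w_t/W_t$. Each row average is therefore within $R$ of $\bar u_t$ with probability at least $7/8-3b\eta=3/4$. By Hoeffding's inequality, more than half of the rows have this property, except with probability at most $\exp(-g/8)\le\nu$. In that case the ball selected in Step 2 has radius at most $2R$ and contains one of these averages. Hence $\|\tilde u_t-\bar u_t\|\le3R$, which gives the first part of (13).

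If $\rho_t<\nu=\gamma\tau$, then $|\phi_t|\le\rho_t$ gives the other two parts. If $\rho_t\ge\nu$, then (9) gives $|n_t/\rho_t-n_s/\rho_s|\le6\eta$, where $s$ is the last update time of $(n,\rho)$. Since $18\eta\le\gamma$, we obtain $0\le\phi_t\le\min\{\gamma\rho_t,\ \rho_t-n_t\}$. Thus $\phi_t\le\gamma W_t$ and

$$
\phi_t^2\le\gamma(\rho_t^2-n_t^2)\le\gamma(W_t^2-N_t^2)\le2\gamma W_t(W_t-N_t).
$$

This proves the claim.

*c) Summing the regrets:* Let $\sigma$ be the first stage with $N_\sigma\le\varepsilon W_\sigma$, or $\infty$ if there is none. By (11) and (12), the stages $t\ge\sigma$ contribute in expectation at most

$$
2\,\mathbb E[a_{\sigma-1}N_\sigma;\ \sigma\le T]\le\frac{2\varepsilon}{1-\varepsilon}\,\mathbb E\ell\le4\varepsilon\,\mathbb E\ell .
$$

Stages with $a_{t-1}<\tau$ or $W_t<\tau$ contribute at most $2T\tau$ in total. The exceptional events of part b) contribute at most another $2T\tau$.

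At every remaining stage, (13) holds and $N_t>\varepsilon W_t$. Let $\Psi$ be the matrix that multiplies the last coordinate by $\psi_t$, and put $\tilde v=W_t\Psi\tilde u_t$. Then

$$
\tilde v-v_t=W_t\Psi(\tilde u_t-\bar u_t)+\phi_te .
$$

This vector has norm at most $2\sqrt\gamma\,W_t<N_t$. Hence $u_t=\tilde v/\|\tilde v\|$ and $v_t^\top u_t>0$.

Let $\mu_t^2=1-(e^\top u_t)^2$ with $\mu_t\ge0$. The component of $v_t$ orthogonal to $u_t$ equals that of $v_t-\tilde v$, so its length $h$ satisfies $h\le W_t\|\tilde u_t-\bar u_t\|+|\phi_t|\mu_t$. Since $N_t-v_t^\top u_t\le h^2/N_t$, the bounds (13) yield

$$
\mathcal R_t\le\frac{2\gamma}\varepsilon\Big[a_{t-1}W_t(1-\|\bar u_t\|)+2\mu_t^2\,a_{t-1}(W_t-N_t)+\tau\Big]. \tag{14}
$$

Whenever $a_{t-1}>0$, we have $\mu_t^2=1-(a_t/a_{t-1})^2\le\min\{1,\,2\ln(a_{t-1}/a_t)\}$. On every path, the sum of $\mu_t^2$ over the stages with $a_{t-1}\ge\tau$ is therefore at most $\Lambda$. As $\mu_t$ is adapted, (12) gives

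$$
\mathbb E\sum_{t:\,a_{t-1}\ge\tau}\mu_t^2\,a_{t-1}(W_t-N_t)\le\mathbb E\Big[\ell\sum_{t:\,a_{t-1}\ge\tau}\mu_t^2\Big]\le\Lambda\,\mathbb E\ell .
$$

By (12) and (14), the remaining stages thus contribute at most

$$
\frac{2\gamma}{\varepsilon}\big[(1+2\Lambda)\,\mathbb E\ell+T\tau\big]\le\varepsilon\,\mathbb E\ell+T\tau .
$$

Altogether $\mathbb E\sum_t\mathcal R_t\le5\varepsilon\,\mathbb E\ell+5T\tau$. Substituting this into (11) completes the proof. ■
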